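# Quantifier Elimination via Hilbert's ε Takes at Most Doubly Exponentially Many Steps and Joins Its Peaks at Singly Exponential Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wirth proved that the replacement of first-order quantifiers with ε-terms is confluent and terminating. We strengthen both parts of this theorem. Any two reducts F and G of one formula have a common reduct of size below $2^{|F|\cdot|G|}$, although their normal form may be doubly exponentially large. For reducts of size at most N, size $2^{N^{2-o(1)}}$ is unavoidable in the worst case. If no quantifier is vacuous, any two convertible formulas have a least common reduct, and the reducts of a formula form a lattice. We also determine the exact maximal length of a derivation from n quantifiers that bind at most k occurrences each. With predicate symbols of all arities, the maximal length for formulas of size at most N is $2^{\Theta(2^{N/2})}$. Thus outermost elimination, which was suspected to be non-elementary, is elementary in the size of the formula.

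**Keywords:** Hilbert's epsilon, Quantifier Elimination, Derivation Length, Confluence, Least Common Reducts.

# 1 Introduction

## 1.1 The Source of the Problem

In preparing the proof of their first ε-theorem, Hilbert & Bernays [1939, p. 19f.] remove all quantifiers by the replacements

$$\exists x.\,A\ \longrightarrow\ A\{x\mapsto\varepsilon x.\,A\},\qquad\qquad \forall x.\,A\ \longrightarrow\ A\{x\mapsto\varepsilon x.\,\neg A\}.$$

Each replacement may copy the quantifiers of A many times. Wirth [2016] pointed out that the book specifies no order for the replacements. He proved that every order terminates and that all orders give the same result (his Theorems 3.7 and 3.8). He also showed that the shortest normalization of a formula with n quantifiers has n steps (his Theorem 3.9).

## 1.2 Subject Matter

Suppose that two partial eliminations have led from one formula to F and to G. How far must we continue until they meet?

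Going on to the normal form always works, but may produce a formula of doubly exponential size. Our main result is that one exponential can always be saved.

- **Small common reducts.** Two reducts F, G of one formula have a common reduct of size below $2^{|F|\cdot|G|}$ (Theorem 3.2). The bound does not depend on the original formula or on the two derivations.
- **Optimality.** For such F, G of size at most N, the logarithm of the size of the smallest common reduct can be as large as $N^{2-o(1)}$ (Theorem 3.8). For formulas that are merely convertible, the second exponential cannot be saved in general (Example 3.9).
- **Least common reducts.** Two convertible formulas without vacuous quantifiers have a common reduct that reduces to all their other common reducts (Theorem 3.3). This fails if vacuous quantifiers are admitted (Example 3.5).

## 1.3 Non-Elementary Derivations?

Wirth [2016, § 1.3] argues that the formula language of Hilbert and Bernays favors outermost elimination. In his § 3.4 he suggests that the number of steps of this strategy may be non-elementary.

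Outermost elimination is indeed a slowest strategy on every formula (Theorem 3.1). Its length is nevertheless at most doubly exponential in the size of the formula. For n quantifiers binding at most k occurrences each, we find the maximum exactly (Theorem 3.6). For k = 1 and n = 1, …, 5 it is

$$1,\quad 4,\quad 29,\quad 1248,\quad 2255137 .$$

Theorem 3.7 gives the corresponding bounds in terms of size.

## 1.4 What Does the Theory of Rewriting Already Provide?

Three lines of work are close to ours.

1. *Longest derivations.* De Vrijer [1985] computes the length of longest developments in the λ-calculus from the multiplicities of variables. Khasidashvili [1994] computes longest reductions in strongly persistent orthogonal systems with binders. Our Theorem 3.1 applies de Vrijer's method to the two rules above, and we claim no novelty for the method. Recursions for the size of ε-translations, like our (1) and (2), were used by Mathias [2002] for Bourbaki's notation. What we add is the solution of the extremal problems in § 3.4.

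2. *Sizes of confluence diagrams.* Ketema & Simonsen [2013] and Fujita [2017] bound the valleys of the λ-calculus by functions in the fourth level of the Grzegorczyk hierarchy. Beckmann & Moser [2024] show that peaks in orthogonal first-order systems have joins of polynomial size. They prove exponential lower bounds for conversions, and for peaks in the λ-calculus. Their upper bound does not cover our rules, which substitute for bound variables. The contrast between Theorem 3.2 and Example 3.9 parallels their contrast between peaks and conversions.

3. *Lattices.* In the λ-calculus, the *derivations* from a term form a semilattice modulo permutation [Lévy, 1978]. Statements of this kind do not carry over to *reducts* in general, as Example 3.5 illustrates for our rules. Giraudo [2022] proved a lattice theorem for the reducts under the combinator rule $\mathbf Mx\to xx$. Our Theorem 2.4 and Corollary 3.4 are counterparts, with binders, of his Lemma 2.1.3 and his lattice theorem.

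We know of no earlier version of Theorems 3.2, 3.3, or 3.8. The proofs below are direct and assume none of the cited results.

# 2 Background and Tools

## 2.1 Basic Notions and Notation

An *expression* is a first-order term or formula, possibly containing ε-terms. It has one of three forms:

- an individual variable;
- $c(E_1,\dots,E_r)$, where the *constructor* c is a function symbol, a predicate symbol, a connective, or a binder $\varepsilon x$;
- a *quantification* $Qx.\,A$ with $Q\in\{\exists,\forall\}$.

Formula variables are treated as predicate symbols. Unless stated otherwise, predicate symbols of all arities are available. Expressions that differ only in the names of bound variables are identified, and all replacements of variables with terms avoid capture.

The *size* $|E|$ is the number of nodes of E, where a binder with its variable is one node. Logarithms have base 2.

We write $\varepsilon_\exists x.\,A$ for $\varepsilon x.\,A$ and $\varepsilon_\forall x.\,A$ for $\varepsilon x.\,\neg A$. Set $\nu_\exists:=0$ and $\nu_\forall:=1$. A *step* $E\to F$ replaces one subformula $Qx.\,A$ with $A\{x\mapsto\varepsilon_Qx.\,A\}$. If $E\to^*F$, then F is a *reduct* of E. *Convertibility* is the equivalence relation generated by $\to$.

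The quantifier of $Qx.\,A$ is *vacuous* if x is not free in A. An expression is *strict* if it has no vacuous quantifier. Inspection of the rule gives:

**Corollary 2.1**

1. *A step preserves the set of free variables. If a step takes E to F, then the step at the same position takes Eσ to Fσ, for every substitution σ.*
2. *The reducts of $c(E_1,\dots,E_r)$ are the expressions $c(F_1,\dots,F_r)$ with $E_i\to^*F_i$ for all i.*
3. *If E is strict and $E\to F$, then F is strict and $|E|<|F|$.*

## 2.2 Normal Forms and Their Invariants

The usual ε-translation $E^*$ fixes variables, commutes with constructors, and satisfies

$$(Qx.\,A)^*:=A^*\{x\mapsto\varepsilon_Qx.\,A^*\}.$$

**Lemma 2.2** *$E^*$ is a quantifier-free reduct of E. We have $(E\{x\mapsto t\})^*=E^*\{x\mapsto t^*\}$. Moreover, E and F are convertible if and only if $E^*=F^*$.*

**Proof of Lemma 2.2** The first two statements follow by induction on E. The second gives

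$$(A\{x\mapsto\varepsilon_Qx.\,A\})^*=A^*\{x\mapsto\varepsilon_Qx.\,A^*\}=(Qx.\,A)^*.$$

As the translation is compositional, no step changes it. Together with the first statement, this proves the third. **Q.e.d. (Lemma 2.2)**

Let $m_y(E)$ be the number of free occurrences of y in $E^*$, and set $s(E):=|E^*|$. Both numbers are invariant under steps, and $m_y(E)>0$ holds exactly if y is free in E. Counting gives

$$m_y(Qx.\,A)=(1+m_x(A))\,m_y(A)\qquad(y\ne x),\tag{1}$$

$$s(Qx.\,A)=(1+m_x(A))\,s(A)+\nu_Q\,m_x(A),\tag{2}$$

$$m_y(E\{x\mapsto t\})=m_y(E)\qquad(y\neq x,\ y\text{ not free in }t).\tag{3}$$

The *weight* of a quantification is $w(Qx.\,A):=m_x(A)$. All other expressions have weight 0.

## 2.3 A Description of All Reducts as the Main Tool

**Lemma 2.3** *The reducts of Bσ are exactly the expressions obtained from some reduct B′ of B by replacing each free occurrence of each $v\in\operatorname{dom}\sigma$ with a reduct of vσ, chosen separately for each occurrence.*

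**Proof of Lemma 2.3** Each such expression is a reduct of B′σ, and hence of Bσ. For the converse it suffices to show that the set of these expressions, which contains Bσ, is closed under steps.

Let K be obtained from B′. Rename the replaced occurrences in B′ to distinct new variables $v_1,\dots,v_r$, and call the result B″. Then $B'=B''\rho$ and $K=B''\tau$, where ρ restores the old names and $v_i\rho\sigma\to^*v_i\tau$.

A step inside some $v_i\tau$ merely changes the chosen reduct. Every other quantifier of K belongs to B″. If the step at such a quantifier takes B″ to C, then it takes B′ to Cρ and K to Cτ. Moreover, Cτ is obtained from Cρ in the required way. **Q.e.d. (Lemma 2.3)**

Given Q and x, and a formula B with exactly r free occurrences of x, we write

$$B\langle B_1,\dots,B_r\rangle$$

for the result of replacing the i-th occurrence with $\varepsilon_Qx.\,B_i$, for each i. We call these terms the *inserted terms* of this *presentation*.

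**Theorem 2.4** *The reducts of $Qx.\,A$ are*

1. *the **inner** reducts $Qx.\,B$, where B is a reduct of A, and*
2. *the **unfolded** reducts $B\langle B_1,\dots,B_r\rangle$, where $B,B_1,\dots,B_r$ are reducts of A.*

*The unfolded reducts are exactly the reducts of $A\{x\mapsto\varepsilon_Qx.\,A\}$.*

**Proof of Theorem 2.4** The last statement follows from Lemma 2.3 and Corollary 2.1(2). So all the listed formulas are reducts.

A derivation without a step at the root ends in an inner reduct. Any other derivation has the form

$$Qx.\,A\to^*Qx.\,A'\to A'\{x\mapsto\varepsilon_Qx.\,A'\}\to^*K$$

with $A\to^*A'$. Then K is an unfolded reduct of $Qx.\,A'$, and therefore of $Qx.\,A$. **Q.e.d. (Theorem 2.4)**

For strict formulas, the kind of a reduct and its presentation can be read off from our invariants.

**Lemma 2.5** *Let $Qx.\,A$ be strict.*

1. *Its inner reducts have weight $m_x(A)$. Its unfolded reducts have smaller weight.*
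2. *In any presentation of K as an unfolded reduct, the inserted terms are exactly the occurrences of subexpressions t of K with $s(t)=s(A)+1+\nu_Q$. So the presentation is determined by K, Q, x, and the number s(A).*

**Proof of Lemma 2.5** For inner reducts, item 1 is the invariance of $m_x$. Let $K=B\langle B_1,\dots,B_r\rangle$ be unfolded. If B is not a quantification, then $w(K)=0<m_x(A)$.

Otherwise $B=Q'y.\,C$ with a new variable y, and $K=Q'y.\,C'$ for a reduct C′ of $C\{x\mapsto\varepsilon_Qx.\,A\}$. By (3), $w(K)=m_y(C)$. Since x is free in C, (1) gives

$$m_x(A)=m_x(B)=(1+m_y(C))\,m_x(C)>m_y(C).$$

For item 2, note that s strictly decreases from a strict expression to its proper subexpressions. This is clear for constructors, and follows from (2) for quantifiers. Both K and B are strict.

Every inserted term has the stated value of s. A subexpression properly inside an inserted term has a smaller value, and one properly containing an inserted term has a larger value. Any remaining subexpression is a subexpression of B, so its value is at most $s(B)=s(A)$. **Q.e.d. (Lemma 2.5)**

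# 3 The Concrete Bounds and Constructions

## 3.1 Termination

Define h by

$$h(x):=0,\qquad h(c(E_1,\dots,E_r)):=\sum_ih(E_i),\qquad h(Qx.\,A):=1+(1+m_x(A))\,h(A).$$

**Theorem 3.1** *The longest derivations from E have exactly h(E) steps. A derivation from E to $E^*$ has this length if and only if none of its steps lies in the scope of a non-vacuous quantifier. In particular, every outermost normalization is longest.*

**Proof of Theorem 3.1** By induction on E we have

$$h(E\{x\mapsto t\})=h(E)+m_x(E)\,h(t).$$

Indeed, for $E=Qy.\,A$ with y new, (3) and the induction hypothesis turn the left side into $1+(1+m_y(A))(h(A)+m_x(A)h(t))$. By (1), this is the right side. The other cases are immediate.

Taking $t=\varepsilon_Qx.\,A$, we obtain $h(A\{x\mapsto t\})=h(Qx.\,A)-1$. So a step at the root lowers h by exactly 1.

By the invariance of m, a step in the scope of exactly the quantifications $Q_1x_1.\,A_1,\dots,Q_lx_l.\,A_l$ lowers h by $\prod_i(1+m_{x_i}(A_i))$. This product is at least 1, with equality exactly if all these quantifiers are vacuous. Finally, h vanishes exactly on the quantifier-free expressions. **Q.e.d. (Theorem 3.1)**

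## 3.2 Confluence

**Theorem 3.2** *If F and G are reducts of one expression E, then they have a common reduct K with $|K|<2^{|F|\cdot|G|}$.*

**Proof of Theorem 3.2** We use induction on |E|. If E is a variable, take K := E.

If $E=c(E_1,\dots,E_r)$, then $F=c(F_1,\dots,F_r)$ and $G=c(G_1,\dots,G_r)$. Let $K_i$ be given by the induction hypothesis for $F_i,G_i$, and set $a_i:=|F_i||G_i|$. Then $K:=c(K_1,\dots,K_r)$ satisfies

$$|K|\le1+\sum_i(2^{a_i}-1)\le2^{\sum_i a_i}<2^{|F||G|}.$$

The same argument applies if $E=Qx.\,A$ and both F and G are inner reducts.

By symmetry, we may now assume that $E=Qx.\,A$ and that $F=B\langle B_1,\dots,B_r\rangle$ is unfolded. If G is unfolded, choose a presentation $G=C\langle C_1,\dots,C_{r'}\rangle$. Otherwise $G=Qx.\,C$, and we set $C_j:=C$ for each free occurrence j of x in C. In both cases C and the $C_j$ are reducts of A, and

$$G\to^*C\langle C_1,\dots,C_{r'}\rangle,\qquad|C|\le|G|,\qquad|C_j|<|G|.$$

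The induction hypothesis for A provides common reducts $K_0$ of B, C and $K_{i,j}$ of $B_i,C_j$. Let $K_0$ have q free occurrences of x.

*Claim 1:* There are $i(1),\dots,i(q)\in\{1,\dots,r\}$ such that $F\to^*K_0\langle L_1,\dots,L_q\rangle$ whenever $B_{i(l)}\to^*L_l$ for all l.

*Proof of Claim 1:* Rename the free occurrences of x in B to distinct new variables $x_1,\dots,x_r$, obtaining B′. Apply Lemma 2.3 to the substitution that sends every $x_i$ to x. It shows that $K_0$ arises by this substitution from a reduct of B′. Let $x_{i(l)}$ be the variable that becomes the l-th occurrence of x. Now apply Lemma 2.3 to $F=B'\{x_i\mapsto\varepsilon_Qx.\,B_i\}_{i}$. *Q.e.d. (Claim 1)*

The same argument gives indices $j(1),\dots,j(q)$ for $C\langle C_1,\dots,C_{r'}\rangle$. Hence

$$K:=K_0\langle K_{i(1),j(1)},\dots,K_{i(q),j(q)}\rangle$$

is a common reduct of F and G.

If q = 0, then $|K|=|K_0|<2^{|B||C|}\le2^{|F||G|}$. Otherwise choose i, j with $|K_{i,j}|$ maximal. Since $|B|+|B_i|\le|F|$, we get

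$$|K|\le|K_0|\,(|K_{i,j}|+2)<2^{|B||C|+|B_i||C_j|+1}\le2^{(|B|+|B_i|)|G|}\le2^{|F||G|}.$$

**Q.e.d. (Theorem 3.2)**

## 3.3 Least Common Reducts

A common reduct of F and G is *least* if it reduces to all their common reducts. The next theorem does not require F and G to be reducts of one expression.

**Theorem 3.3** *Any two convertible strict expressions F, G have a least common reduct.*

**Proof of Theorem 3.3** We use lexicographic induction on $(h(F)+h(G),\ |F|+|G|)$.

*Case 1: Neither F nor G is a quantification.* Since $F^*=G^*$, they are the same variable, or they have the same constructor and convertible arguments. Apply the induction hypothesis to the arguments and use Corollary 2.1(2).

*Case 2: $F=Qx.\,A$ and $G=Qx.\,B$ with the same Q and the same weight.* From $s(F)=s(G)$ and (2) we get $s(A)=s(B)$.

Let K be any common reduct. By Lemma 2.5(1), K is inner for both F and G, or unfolded for both. In the latter case its two presentations coincide by Lemma 2.5(2). So K has the form $Qx.\,K_0$ or $K_0\langle K_1,\dots,K_r\rangle$, where all $K_i$ are common reducts of A and B.

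Taking $K=F^*$, we see that A and B are convertible. By the induction hypothesis they have a least common reduct C. Then $Qx.\,C$ is a common reduct of F and G. By Theorem 2.4, it reduces to every K of the two forms above.

*Case 3: Neither of the previous cases applies.* By symmetry assume $w(F)\ge w(G)$. Strict quantifications have positive weight, so F is a quantification $Qx.\,A$.

Suppose that a common reduct K were an inner reduct of F. Then K starts with Q, so G is a quantification too. As $w(K)=w(F)\ge w(G)$, Lemma 2.5(1) makes K an inner reduct of G. Thus G starts with Q and has the weight of F, which is Case 2.

Hence all common reducts are unfolded reducts of F. By Theorem 2.4, F and G have the same common reducts as $F':=A\{x\mapsto\varepsilon_Qx.\,A\}$ and G. Since $h(F')<h(F)$, the induction hypothesis applies. **Q.e.d. (Theorem 3.3)**

By Corollary 2.1(3), the least common reduct is also the unique one of smallest size. By Theorem 3.1, the reducts of an expression form a finite partial order with a least element. Such an order is a lattice as soon as it has binary joins, so we get:

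**Corollary 3.4** *The reducts of a strict expression form a finite lattice under $\to^*$.*

**Example 3.5** Strictness cannot be dropped. Let P be nullary, and omit the names of the bound variables. The reducts of ∃∀∃∀P arise by deleting quantifiers. Both ∃∀P and ∀∃P are common reducts of ∃∀∃P and ∀∃∀P, but no common reduct reduces to both.

## 3.4 On the Greatest Length of Derivations

For $k\ge1$, define $p_0:=1$, $H_0:=0$, and

$$p_{n+1}:=(1+kp_n)\,p_n,\qquad H_{n+1}:=1+(1+kp_n)\,H_n .$$

**Theorem 3.6** *Let $n,k\geq1$. Among the formulas with n quantifiers, each binding at most k variable occurrences, the greatest length of a derivation is exactly $H_n$. Moreover,*

$$H_n=\sum_{i=1}^n\frac{p_n}{p_i}\qquad\text{and}\qquad(k^2+k)^{2^{n-1}-1}\le H_n<(k+1)^{2^n}.$$

**Proof of Theorem 3.6** Write $|E|_y$ for the number of free occurrences of y in E. Consider expressions E with $n\geq0$ quantifiers, each binding at most k occurrences. We show by induction on E that

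$$m_y(E)\le p_n\,|E|_y\qquad\text{and}\qquad h(E)\le H_n .$$

Variables are trivial. For constructors, use that p is increasing and that $H_a+H_b\le H_{a+b}$. The latter holds because $H_0=0$ and $H_{a+1}>2H_a$. For $Qx.\,A$ with n quantifiers in A, we have $m_x(A)\le kp_n$, and both bounds for n + 1 follow from (1) and the definition of h.

All these estimates are equalities for $\exists x_n\dots\exists x_1.\,P(\dots)$ if the argument list consists of k copies of each $x_i$. Theorem 3.1 now gives the first statement.

The sum formula follows from $H_{n+1}/p_{n+1}=1/p_{n+1}+H_n/p_n$. As $p_i\ge2^i$, it implies $p_n/p_1\le H_n<p_n$. The numbers $u_i:=kp_i$ satisfy $u_0=k$ and $u_{i+1}=u_i(u_i+1)$. Hence $u_n\ge u_1^{2^{n-1}}$ and $u_n+1\le(k+1)^{2^n}$, which yields the two bounds. **Q.e.d. (Theorem 3.6)**

**Theorem 3.7** *Let L(N) be the greatest length of a derivation from a formula of size at most N, with predicate symbols of all arities available. For $N\ge3$,*

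$$2^{\,2^{N/2-2}-1}\ \le\ L(N)\ \le\ N\cdot2^{\,2^{N/2}}.$$

**Proof of Theorem 3.7** For k = 1, the extremal formula of the previous proof has size 2n + 1. Taking $n=\lfloor(N-1)/2\rfloor$ gives the lower bound.

For the upper bound, define

$$M(x):=1,\quad M(c(E_1,\dots,E_r)):=\max\{1,M(E_1),\dots,M(E_r)\},\quad M(Qx.\,A):=(1+m_x(A))M(A).$$

Induction gives $m_y(E)\le|E|_y\,M(E)$ and $h(E)\le|E|\,M(E)$.

Let b(E) be the number of non-vacuous quantifiers of E plus the number of variable occurrences bound by them. As $b(E)\le|E|$, it suffices to show

$$\log(2M(E))\le2^{b(E)/2}.$$

In the induction on E, only the case $E=Qx.\,A$ with $k:=|A|_x\ge1$ needs an argument. Set $\theta:=(k+1)/2$, so that $b(E)=b(A)+2\theta$. We have $M(E)\le(k+1)M(A)^2$, that is, $2M(E)\le\theta\,(2M(A))^2$. Therefore

$$\log(2M(E))\le(2+\log\theta)\,2^{b(A)/2}\le2^{\theta}\,2^{b(A)/2}=2^{b(E)/2}.$$

Here $2+\log\theta\le2^\theta$ is checked directly for $\theta\in\{1,\frac32\}$, and follows from $2+\theta\le2^\theta$ for $\theta\ge2$. **Q.e.d. (Theorem 3.7)**

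## 3.5 On the Size of Common Reducts

For reducts of size at most N, Theorem 3.2 gives the bound $2^{N^2}$. We now show that $N^2$ cannot be replaced with $N^{2-\delta}$ for any $\delta>0$.

**Theorem 3.8** *For every sufficiently large N there is a strict, ε-free prenex sentence E with reducts F and G, all three of size at most N, such that every common reduct K of F and G satisfies*

$$\log|K|\ \ge\ N^2\cdot2^{-5\sqrt{\log N}}.$$

We use two blocks of existential quantifiers and one universal quantifier. In F, the inner block is unfolded into a chain of depth D, with D nearly N. In G, the outer block is unfolded into such a chain, and the universal quantifier is eliminated at each of its links. In a common reduct, each link of the chain of G must then branch at least $2^{D-1}$ times.

**Proof of Theorem 3.8** Let $n\ge k\ge1$, to be chosen at the end. Let P have arity 2n + 1, and call its occurrences *atoms*. Set

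$$Z:=\forall z.\,P(\vec x,\vec y,z),\qquad Y:=\exists y_n\dots\exists y_1.\,Z,\qquad E:=\exists x_n\dots\exists x_1.\,Y.$$

Then $|E|=4n+3$. Set $d(i,j):=\sum_{l=0}^{j}\binom il$ and $D:=d(n,k)$. We have

$$d(0,j)=d(i,0)=1,\qquad d(i+1,j+1)=d(i,j)+d(i,j+1).$$

We perform one construction for two choices of variables $\vec v$, a formula A, and a reduct W of A:

- (I) $\ \vec v=\vec y$, $\ A=Z$, $\ W=Z$.
- (II) $\ \vec v=\vec x$, $\ A=Y$, $\ W=\exists y_n\dots\exists y_1.\,P(\vec x,\vec y,\varepsilon z.\,\neg P(\vec x,\vec y,z))$.

Set $A_i:=\exists v_i\dots\exists v_1.\,A$. For $i<n$, every atom of a reduct of $A_i$ has the variable $v_{i+1}$ in its original argument place, and $v_{i+1}$ has no other free occurrence. Indeed, this holds for $A_i$ and is preserved by steps.

For $0\le i\le n$ and $j\ge0$ we define a reduct $T_{i,j}$ of $A_i$, together with one of its atoms, called its *tip*.

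- If i = 0 or j = 0, then $T_{i,j}:=\exists v_i\dots\exists v_1.\,W$. Its tip is its innermost atom.
- To obtain $T_{i+1,j+1}$ from $T_{i,j}$, replace the argument $v_{i+1}$ of the tip with $\varepsilon v_{i+1}.\,T_{i,j+1}$, and all other free occurrences of $v_{i+1}$ with $\varepsilon v_{i+1}.\,A_i$. The new tip is the tip of the inserted copy of $T_{i,j+1}$.

By Theorem 2.4, $T_{i+1,j+1}$ is indeed a reduct of $A_{i+1}$.

*Claim 1:* $|T_{i,j}|\le2^{j+1}d(i,j)\,|E|$. For choice (I), the tip of $T_{i,j}$ lies in the scope of d(i,j) universal quantifiers.

*Proof of Claim 1:* Let a(i,j) be the number of atoms of $T_{i,j}$. If i = 0 or j = 0, then $a(i,j)\le2$ and $|T_{i,j}|\le a(i,j)|E|$. Furthermore,

$$a(i+1,j+1)=2a(i,j)-1+a(i,j+1),$$

$$|T_{i+1,j+1}|=|T_{i,j}|+(a(i,j)-1)\,|A_i|+|T_{i,j+1}|.$$

By induction, $a(i,j)\le2^{j+1}d(i,j)$ and $|T_{i,j}|\le a(i,j)|E|$. For choice (I), the number of universal quantifiers above the tip has the initial values and the recursion of d. *Q.e.d. (Claim 1)*

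Let U be $T_{n,k}$ for choice (I), and let $G_{i,j}$ be $T_{i,j}$ for choice (II). Set

$$Y_i:=\exists x_i\dots\exists x_1.\,Y,\qquad F_i:=\exists x_i\dots\exists x_1.\,U,\qquad F:=F_n,\qquad G:=G_{n,k}.$$

Both $F_i$ and $G_{i,j}$ are reducts of the strict formula $Y_i$. So F and G are reducts of E. By Claim 1, the sizes of E, F, and G are at most

$$S(n):=2^{k+2}\,d(n,k)\,(4n+3).$$

*Claim 2:* A reduct of $F_i$ without universal quantifiers has at least $2^D$ atoms.

*Proof of Claim 2:* Give an atom in the scope of u universal quantifiers the value $2^u$, and let φ be the sum of the values of all atoms of an expression. For a non-vacuous quantifier,

$$\varphi(Qx.\,C)\le2\varphi(C)\le\varphi(C\{x\mapsto\varepsilon_Qx.\,C\}).$$

So φ never decreases along a derivation from a strict formula. By Claim 1, $\varphi(F_i)\ge2^D$. Without universal quantifiers, φ is the number of atoms. *Q.e.d. (Claim 2)*

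To *mark* an atom means to replace its symbol with a new symbol $\hat P$. Let $\hat G_{i,j}$ be $G_{i,j}$ with its tip marked, and let $K^-$ be K with all marks removed. Set $\mu:=2^{D-1}$.

*Claim 3:* If $\hat G_{i,j}\to^*K$ and $F_i\to^*K^-$, then K has at least $\mu^{d(i,j)}$ marked atoms.

*Proof of Claim 3:* We follow the recursion defining $G_{i,j}$.

Let i = 0 or j = 0. Then $\hat G_{i,j}$ has no universal quantifier, and the last argument of each of its unmarked atoms has the form $\varepsilon z.\,\neg\hat P(\dots)$. Steps preserve both properties. So K has at least $2^D$ atoms by Claim 2, and at least half of them are marked.

Now let $\hat G_{i+1,j+1}\to^*K$ and $F_{i+1}\to^*K^-$. Write x for $x_{i+1}$. Let B be $G_{i,j}$ with the argument x of its tip changed to a new variable x′. Then

$$\hat G_{i+1,j+1}=B\{x'\mapsto\varepsilon x.\,\hat G_{i,j+1},\ \ x\mapsto\varepsilon x.\,Y_i\}.$$

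By Lemma 2.3, K arises from a reduct B′ of B by the following replacements:

- the l-th occurrence of x′ becomes $\varepsilon x.\,K_l$, where $\hat G_{i,j+1}\to^*K_l$;
- each free occurrence of x becomes a reduct of $\varepsilon x.\,Y_i$.

After removing the marks and identifying x′ with x, this is a presentation of $K^-$ as an unfolded reduct of $\exists x.\,Y_i$. By Lemma 2.5(1),

$$w(K^-)<m_x(Y_i)=m_x(F_i).$$

So $K^-$ is also an unfolded reduct of $F_{i+1}=\exists x.\,F_i$. Since $s(Y_i)=s(F_i)$, the two presentations coincide by Lemma 2.5(2). Consequently, $B'\{x'\mapsto x\}$ and all $K_l^-$ are reducts of $F_i$.

Throughout the derivation $B\to^*B'$, mark the atoms that have x′ as an argument, and rename x′ to x. No step alters this argument place, so the result is a derivation from $\hat G_{i,j}$. The induction hypothesis for (i, j) now shows that x′ occurs at least $\mu^{d(i,j)}$ times in B′.

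By the induction hypothesis for (i, j + 1), each $K_l$ has at least $\mu^{d(i,j+1)}$ marked atoms. Hence K has at least $\mu^{d(i,j)+d(i,j+1)}=\mu^{d(i+1,j+1)}$ marked atoms. *Q.e.d. (Claim 3)*

Every derivation from G can be repeated from $\hat G_{n,k}$. By Claim 3, every common reduct K of F and G therefore satisfies $\log|K|\ge D(D-1)$.

It remains to choose the parameters. Set $k:=\lceil\sqrt{\log N}\,\rceil$. For large N we have $S(k)=2^{2k+2}(4k+3)\le N$. Let $n\ge k$ be maximal with $S(n)\le N$. From

$$(n/k)^k\le\tbinom nk\le D\le N\le2^{k^2}$$

we get $n\le k2^k$. Since $d(n+1,k)\le2d(n,k)$, we also have $N<S(n+1)\le4S(n)$. Thus

$$D>\frac{N}{2^{k+4}\,(4k2^k+3)} .$$

Hence $D(D-1)\ge N^2\,2^{-4k-O(\log k)}$, which is at least $N^2\,2^{-5\sqrt{\log N}}$ for large N. **Q.e.d. (Theorem 3.8)**

The growing arity of P is inessential here. We may code its argument list with one binary function symbol and make P unary. This coding induces a bijection on reducts that commutes with steps, and multiplies sizes by a factor between 1 and 2. So the lower bound $2^{N^{2-o(1)}}$ also holds over this fixed signature.

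**Example 3.9** Theorem 3.2 does not extend to all convertible formulas. We have $(\exists x.\,\neg A)^*=(\neg\forall x.\,A)^*$. Hence the strict formulas

$$\exists x_n\dots\exists x_1.\,\neg P(x_1,\dots,x_n)\qquad\text{and}\qquad\neg\forall x_n\dots\forall x_1.\,P(x_1,\dots,x_n)$$

of size 2n + 2 are convertible. No reduct of the first contains ∀, and no reduct of the second contains ∃. So their only common reduct is their normal form. By (1) and (2), its size is at least the number $p_n$ of § 3.4 for k = 1, which is at least $2^{2^{n-1}}$.

# 4 Conclusion

Theorems 3.6 and 3.7 sharpen the termination theorem of [Wirth, 2016] to worst-case bounds. In particular, no strategy needs more than doubly exponentially many steps in the size of the formula.

Theorems 3.2 and 3.3 sharpen its confluence theorem. Two partial eliminations of one formula can always be brought together at singly exponential size. If no quantifier is vacuous, there is a canonical first formula at which they meet.

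One quantitative question remains open. Let V(N) be the least number such that any two reducts of size at most N of one formula have a common reduct of size at most V(N). For large N we have shown

$$N^2\cdot2^{-5\sqrt{\log N}}\ \le\ \log V(N)\ <\ N^2 .$$

This determines the exponent of N, but we have not determined the subpolynomial factor.
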